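\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{result}[thm]{Result}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{clm}[thm]{Claim}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{exa}[thm]{Example}

\newcommand{\prov}{\mathsf{Prov}}
\newcommand{\dnnf}{\mathsf{dnnf}}
\newcommand{\var}{\mathsf{var}}
\newcommand{\dom}{\mathsf{dom}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\Ex}{\mathbb{E}}

\title{A Dichotomy for the DNNF Provenance of\\ Homomorphism-Closed Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
A general way to approximate the probability of a query on a probabilistic database is to compile its Boolean provenance into a circuit in decomposable negation normal form (DNNF). We determine which homomorphism-closed queries have such circuits of polynomial size. Over every finite relational signature, they are exactly the unions of conjunctive queries. Every other homomorphism-closed query needs size $2^{\Omega(n^{1/r})}$ on some instance with $n$ facts, for infinitely many $n$, where $r$ is the maximal arity. This bound is unconditional, and the exponent $1/r$ is optimal for each $r\geq 2$. It improves to $2^{\Omega(n)}$ for unbounded Datalog queries in arity two. As a special case, this settles the DNNF classification of regular path queries (RPQs) asked for by Amarilli, van Bremen, Gaspard and Meel.

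For every unbounded RPQ, we also give probabilistic graphs on which small DNNFs that imply the provenance capture only a vanishing fraction of its probability. In combined complexity, we consider core conjunctive queries of bounded arity and degree, without constants or repeated variables in an atom, and characterize by a width parameter the classes that have DNNFs of quasi-polynomial size.
\end{abstract}

\section{Introduction}

A \emph{tuple-independent probabilistic database} (TID) is a relational instance whose facts are kept independently at random, each with its own probability. \emph{Probabilistic query evaluation} (PQE) asks for the probability that a Boolean query then holds. The problem is $\#\mathsf{P}$-hard for some fixed conjunctive queries~\cite{DS12}, so one looks for a fully polynomial-time randomized approximation scheme (FPRAS).

The \emph{intensional} approach first builds a circuit for the \emph{provenance}, the Boolean function that tells which subinstances satisfy the query, and then runs a counting algorithm on the circuit. For approximation, the natural target is the class of \emph{DNNF} circuits~\cite{D01}. It subsumes DNF formulas, non-deterministic OBDDs, d-DNNFs and structured DNNFs, and it still admits approximate counting~\cite{MdC26}. Which queries are within the reach of this approach?

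Every fixed union of conjunctive queries (UCQ) is, since its provenance is a DNF of polynomial size. Recursive queries are less well understood. Amarilli, van Bremen, Gaspard and Meel~\cite{AvBGM25} compiled $st$-connectivity (ST-CON) on acyclic graphs, and proved an exponential DNNF lower bound for one regular path query (RPQ), namely $aa(b^8a)^*a$. They asked which RPQs have small DNNFs, and whether ST-CON has them on arbitrary graphs.

Their lower bound encodes bounded-degree monotone 2-CNFs in the provenance, which also excludes an FPRAS unless $\mathsf{RP}=\mathsf{NP}$. We cannot expect such an encoding in general, because Feng, Fu and Guo~\cite{FFG26} have since found an FPRAS for ST-CON. There are also lower bounds for deterministic subclasses of DNNF~\cite{JS13,BS17}, most recently for all d-DNNFs~\cite{MV26}. These hold already for UCQs, so they do not carry over to DNNFs.

\paragraph*{Main Results.}
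We answer the question for all queries that are \emph{closed under homomorphisms}. These include RPQs and their conjunctive and two-way extensions, Datalog queries, and queries mediated by tuple-generating dependencies. Such a query is \emph{bounded} if it is equivalent to a UCQ. Amarilli and Ceylan~\cite{AC22} showed that, in arity two, exact PQE is $\#\mathsf{P}$-hard for all the unbounded ones. That result says nothing about DNNF size, since exact counting is hard already for DNFs. Our dichotomy holds in every arity and needs no complexity assumption.

\begin{result}[Theorem~\ref{thm:dichotomy} and Proposition~\ref{prop:optimal}]
Let $Q$ be a homomorphism-closed query over a finite signature of maximal arity $r$. If $Q$ is bounded, its provenance has DNNFs of polynomial size. Otherwise, for infinitely many $n$, some instance with $n$ facts requires DNNFs of size $2^{\Omega(n^{1/r})}$. For each $r\geq 2$, there is such an unbounded query for which size $2^{O(n^{1/r})}$ always suffices.
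\end{result}

Thus, on arbitrary instances, DNNFs compile no more homomorphism-closed queries in polynomial size than DNFs do. For the usual recursive queries on graph databases, the lower bound is as large as it can be.

\begin{result}[Theorem~\ref{thm:datalog} and Corollary~\ref{cor:rpq}]
Every unbounded Datalog query whose input relations have arity at most two requires DNNFs of size $2^{\Omega(n)}$ for infinitely many $n$. For ST-CON and for every unbounded RPQ, this holds for all large $n$.
\end{result}

An approximation algorithm does not need the entire provenance. It could use a circuit that accepts only models of the query and covers most of their probability. We show that this does not help for RPQs.

\begin{result}[Theorem~\ref{thm:lossy}]
For ST-CON and for every unbounded RPQ, there are arbitrarily large probabilistic graphs, with $n$ edges, on which every DNNF $C$ that implies the provenance captures at most a fraction $|C|\cdot 2^{-\Omega(n^{1/9})}$ of its probability.
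\end{result}

Last, we turn to \emph{combined complexity}, where the query is part of the input. Van Bremen and Meel~\cite{vBM23} gave a combined FPRAS for self-join-free conjunctive queries (CQs) of bounded hypertree width, and~\cite{AvBGM25} exhibited families of queries with self-joins that have no small DNNFs. We measure the cost of self-joins query by query. The \emph{overlap width} of a CQ is the treewidth of the graph that joins two atoms when they share a variable or a relation symbol.

\begin{result}[Corollary~\ref{cor:fixed} and Theorem~\ref{thm:width}]
Over a fixed signature, a class of core CQs has DNNFs of polynomial combined size iff it is finite up to isomorphism. Over arbitrary signatures, consider a class of core CQs of bounded arity and degree, without constants or repeated variables in an atom. It has DNNFs of quasi-polynomial combined size iff its overlap width is polylogarithmic.
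\end{result}

Our main argument does not encode a hard formula. A large minimal model contains a sunflower of facts. We add spare copies of these facts, each able to stand in for three different ones, according to an expander graph. This creates unintended matches that we have no means to control. However, we only ever compare two subinstances that agree on the role of each spare fact. Their union folds back onto the minimal model, and this tells us all we need about the query.

We use the rectangle covers of Bova, Capelli, Mengel and Slivovsky~\cite{BCMS16}, who also used matchings in expanders to bound DNNF size~\cite{BCMS14}. Choosing a subfunction that is hard for many partitions at once is a known method in multi-partition communication complexity~\cite{DHJSS04}, and Mengel and Vinall-Smeeth~\cite{MV26} apply it with matchings to their CQ. The study of large minimal models goes back to work on preservation theorems~\cite{AG94,ADK06}. What we add is a construction that makes these tools apply to an arbitrary homomorphism-closed query.

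\paragraph*{Consequences.}
First, combining the dichotomy with Rossman's finite preservation theorem~\cite{R08}, a homomorphism-closed query without constants has polynomial-size DNNFs iff it is definable in first-order logic. Second, any classification of the UCQs that have polynomial-size circuits in a subclass of DNNF, such as the one of Jha and Suciu for OBDDs~\cite{JS13}, is in fact a classification of all homomorphism-closed queries. Third, the FPRAS of~\cite{FFG26} cannot be recovered by compiling to DNNF, either exactly or from below.

Our lower bounds allow arbitrary instances. We complement them with a subexponential upper bound on polytree instances over a fixed signature (Proposition~\ref{prop:trees}). It shows that the moderately exponential bounds of~\cite[Section~5]{AvBGM25} cannot be made strongly exponential, which was also left open there.

\paragraph*{Paper Structure.}
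Section~\ref{sec:prelims} fixes notation. Section~\ref{sec:general} proves the dichotomy, and Section~\ref{sec:binary} sharpens it in arity two. Approximate compilation is treated in Section~\ref{sec:lossy} and combined complexity in Section~\ref{sec:combined}. Section~\ref{sec:conclusions} lists open questions. Two proofs are deferred to the appendix.

\section{Preliminaries}\label{sec:prelims}

\paragraph*{Instances and Queries.}
A \emph{signature} $\sigma$ consists of finitely many relation symbols, of positive arities, and finitely many distinguished elements called \emph{constants}. Its \emph{arity} is the largest arity of a symbol. An \emph{instance} $I$ is a finite set of facts over $\sigma$. We write $|I|$ for its number of facts and $\dom(I)$ for the set of elements occurring in it. Its \emph{treewidth} is that of its \emph{Gaifman graph}, which joins distinct elements occurring in a common fact. A \emph{homomorphism} from $I$ to $J$ is a map $\dom(I)\to\dom(J)$ that fixes constants and sends facts to facts.

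A \emph{query} $Q$ is a class of instances, called its \emph{models}. It is \emph{homomorphism-closed} if every instance that receives a homomorphism from a model is a model. A fact $f$ of a model $M$ is \emph{critical} if $M\setminus\{f\}$ is not a model, and $M$ is \emph{minimal} if all its facts are critical.

We identify a CQ $G$ with the instance formed by its atoms. Its models are the instances receiving a homomorphism from $G$. It is a \emph{core} if all its endomorphisms are automorphisms. Every CQ is equivalent to a core, and a core is a minimal model of itself. A homomorphism-closed query is the disjunction of its minimal models, read as CQs. It is therefore \emph{bounded}, i.e., equivalent to a UCQ, iff its minimal models have bounded size. Here we allow empty conjunctions and disjunctions.

\emph{Datalog} queries are Boolean and use neither negation nor inequalities. The \emph{RPQ} of a regular language holds in an edge-labelled directed graph if some walk spells a word of the language. \emph{ST-CON} has one binary relation and two constants $s\neq t$, and holds if there is a directed walk from $s$ to $t$. All these queries are homomorphism-closed.

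\paragraph*{Provenance and Circuits.}
We view the facts of $I$ as Boolean variables, and valuations as subsets of $I$. The \emph{provenance} $\prov^Q_I$ accepts the subsets that are models of $Q$.

Our circuits have literals and the constants $0,1$ as leaves, and $\land$- and $\lor$-gates of fan-in two. The size $|C|$ is the number of gates, including leaves, and $\var(g)$ is the set of variables occurring below a gate $g$. A circuit is a \emph{DNNF} if the two inputs of each $\land$-gate have disjoint sets of variables. Replacing variables by constants preserves this property and the size.

We write $\dnnf(Q,I)$ for the least size of a DNNF computing $\prov^Q_I$, and $\dnnf_Q(n)$ for its maximum over all $I$ with $|I|\leq n$. A circuit is \emph{sound} for $Q$ on $I$ if it accepts only models of $Q$.

Counting the satisfying valuations of a DNNF admits an FPRAS~\cite{MdC26}. By the usual encoding of rational weights with comparators (see~\cite[Appendix~A]{AvBGM25}), so does computing its probability on a TID.

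\paragraph*{Rectangles and Expanders.}
For $X\subseteq I$, an \emph{$X$-rectangle} is a family $\Rc$ of subsets of $I$ such that
\[
J,J'\in\Rc \quad\Longrightarrow\quad (J\cap X)\cup(J'\setminus X)\in\Rc .
\]
The following is a weighted form of the cover theorem of~\cite{BCMS16}. We include a proof in Appendix~\ref{apx:cover}.

\begin{lem}\label{lem:cover}
Let $C$ be a DNNF on the variables $I$, and let $\omega\colon I\to[0,1/3]$ have total weight $1$. The family accepted by $C$ is a union of at most $3|C|$ families, each of which is an $X$-rectangle for some $X$ with $1/3\leq\omega(X)\leq 2/3$.
\end{lem}

We also use cubic expanders. There is an absolute constant $\eta>0$ such that, for every even $m\geq 4$, some simple $3$-regular graph on $m$ vertices has at least $\eta|S|$ edges leaving each set $S$ of at most $m/2$ vertices. For large $m$ this follows from~\cite{B88}. For the finitely many other values, any connected cubic graph will do after decreasing $\eta$.

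\section{Results in Arbitrary Arity}\label{sec:general}

In this section we show that a single large minimal model forces large circuits, whatever the other models of the query are.

\begin{thm}\label{thm:main}
For every signature $\sigma$ of arity $r$, there are $c>0$ and $k_0$ such that the following holds. If a homomorphism-closed query $Q$ over $\sigma$ has a minimal model with $k\geq k_0$ facts, then some instance $I$ with at most $3^rk$ facts satisfies $\dnnf(Q,I)\geq 2^{ck^{1/r}}$.
\end{thm}

The dichotomy follows directly.

\begin{thm}\label{thm:dichotomy}
For every signature $\sigma$ of arity $r$, there is $c>0$ such that every homomorphism-closed query $Q$ over $\sigma$ satisfies one of the following:
\begin{itemize}
\item $Q$ is bounded, and a DNF for $\prov^Q_I$ can be computed in time polynomial in $|I|$;
\item $Q$ is unbounded, and $\dnnf_Q(n)\geq 2^{cn^{1/r}}$ for infinitely many $n$.
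\end{itemize}
\end{thm}

\begin{proof}
A fixed UCQ has polynomially many matches, and we write one term for each. An unbounded query has arbitrarily large minimal models, and we apply Theorem~\ref{thm:main} to them with $n=3^rk$.
\end{proof}

\paragraph*{Sunflowers.}
To prove Theorem~\ref{thm:main}, we first find many facts of the same shape.

\begin{defi}
Let $f(\bar y)$ be an atom whose arguments are elements, forming its \emph{kernel}, and placeholders $y_1,\dots,y_q$, where $q\geq1$ and every placeholder occurs. A \emph{sunflower} of size $\ell$ and \emph{rank} $q$ is a family of facts $f(\bar a_1),\dots,f(\bar a_\ell)$ such that the $q\ell$ entries of the tuples $\bar a_i$ are pairwise distinct, are not constants, and are not in the kernel. The tuples $\bar a_i$ are the \emph{petals}.
\end{defi}

\begin{lem}\label{lem:sunflower}
Over a fixed signature of arity $r$, every instance with $k$ facts, for $k$ large enough, contains a sunflower of size $\Omega(k^{1/r})$.
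\end{lem}

\begin{proof}
Some $\Omega(k)$ facts have the same relation symbol and the same equalities between positions. Deleting repeated positions gives $\Omega(k)$ distinct tuples of a common length $d\leq r$, each with distinct entries. Colour the elements uniformly at random with $1,\dots,d$. In expectation, a fraction $d^{-d}$ of the tuples have their $j$-th entry coloured $j$ for all $j$. Fix a colouring that does at least as well, and keep only these tuples. Each of them is determined by its set of entries.

By the Erd\H{o}s--Rado lemma~\cite{ER60}, among more than $d!\,(\ell-1)^d$ distinct sets of size $d$, there are $\ell$ whose pairwise intersections all equal one set $K$. We can take $\ell=\Omega(k^{1/r})$ with $\ell\geq2$. Each element of $K$ has the same position in all $\ell$ tuples, given by its colour. The other entries are pairwise distinct. It remains to discard the $O(1)$ tuples that have a constant outside $K$.
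\end{proof}

\paragraph*{The Lower Bound.}
The next proposition is the central step. We state it for sound circuits and for models that need not be minimal, as this is needed in Section~\ref{sec:lossy}.

\begin{prop}\label{prop:key}
There is an absolute constant $\gamma>0$ with the following property. Let $Q$ be a homomorphism-closed query over a signature of arity $r$. Let $M$ be a model containing a sunflower of critical facts, of size $\ell\geq6$ and rank $q$. Then there is a random isomorphic copy $M^*$ of $M$ such that, writing $I$ for the union of its possible values:
\begin{enumerate}
\item $|I|\leq 3^r|M|$, and $I$ has at most $q\ell$ elements outside $\dom(M)$;
\item every DNNF $C$ that is sound for $Q$ on $I$ accepts $M^*$ with probability at most $3|C|\cdot2^{-\gamma\ell}$.
\end{enumerate}
\end{prop}

\begin{proof}
Let $m=2\lfloor\ell/3\rfloor$, so that $m\geq4$ and $\ell/2\leq m\leq\ell$. Let $\Gamma$ be a cubic expander on $m$ vertices. It has $3m/2\leq\ell$ edges, so we can give each edge $e$ its own petal $\bar a_e$. For each vertex $v$ of $\Gamma$, create a tuple $\bar b_v$ of $q$ fresh elements. We call $x_v:=f(\bar b_v)$ a \emph{spare fact}.

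A \emph{placement} is a pair $(N,z)$, where $N$ is a matching of $\Gamma$ and $z$ selects an endpoint $z(e)$ of each $e\in N$. It defines a map $h_{N,z}$ on $\dom(M)$, which sends $\bar a_e$ entrywise to $\bar b_{z(e)}$ for each $e\in N$ and fixes all other elements. This map is injective and fixes the constants and the kernel. Hence $M_{N,z}:=h_{N,z}(M)$ is a copy of $M$ in which $x_{z(e)}$ takes the place of $f(\bar a_e)$, for each $e\in N$.

Draw a placement as follows. Every vertex of $\Gamma$ picks one of its three edges, uniformly and independently. Let $N$ be the set of edges picked by both endpoints, which is a matching, and then choose $z$ uniformly. Set $M^*=M_{N,z}$. Over all placements, each element of $M$ has at most three images, so each fact has at most $3^r$. There are $qm$ fresh elements. This proves~(1).

For~(2), apply Lemma~\ref{lem:cover} with weight $1/m$ on each spare fact. Consider one $X$-rectangle $\Rc$ of the cover. All its members are models, because $C$ is sound. Call an edge $\{u,v\}$ of $\Gamma$ \emph{split} if exactly one of $x_u,x_v$ lies in $X$.

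\begin{clm}\label{clm:agree}
If $M_{N,z}$ and $M_{N,z'}$ both belong to $\Rc$, then $z$ and $z'$ agree on all split edges of~$N$.
\end{clm}

\begin{proof}
Suppose that they disagree on a split edge $e=\{u,v\}$. By symmetry, assume that $z(e)=u$, $z'(e)=v$, $x_u\notin X$ and $x_v\in X$. The instance
\[
J=(M_{N,z}\cap X)\cup(M_{N,z'}\setminus X)
\]
belongs to $\Rc$, so it is a model.

Let $g$ be the map that fixes $\dom(M)$ and, for every $e'=\{u',v'\}\in N$, sends both $\bar b_{u'}$ and $\bar b_{v'}$ to $\bar a_{e'}$. It is well defined because $N$ is a matching. It inverts both $h_{N,z}$ and $h_{N,z'}$, so it maps each of the two copies isomorphically onto $M$.

The only fact of $M_{N,z}$ sent to $f(\bar a_e)$ is $x_u$, which is not in $M_{N,z}\cap X$. The only such fact of $M_{N,z'}$ is $x_v$, which is not in $M_{N,z'}\setminus X$. Thus $g$ is a homomorphism from $J$ to $M\setminus\{f(\bar a_e)\}$. The latter is then a model, contradicting the criticality of $f(\bar a_e)$.
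\end{proof}

The set $X$ contains between $m/3$ and $2m/3$ spare facts, so at least $\eta m/3$ edges are split. An edge of $\Gamma$ meets four others, so the split edges contain a matching $P$ of size at least $\eta m/15\geq\eta\ell/30$.

By Claim~\ref{clm:agree}, the probability that $M^*\in\Rc$, conditioned on $N$, is at most $2^{-|N\cap P|}$. The edges of $P$ are disjoint, so they belong to $N$ independently, each with probability $1/9$. Therefore
\[
\Pr[M^*\in\Rc]\;\leq\;\Ex\bigl[2^{-|N\cap P|}\bigr]\;=\;(17/18)^{|P|}\;\leq\;2^{-\gamma\ell},
\]
where $\gamma=(\eta/30)\log_2(18/17)$. Summing over the at most $3|C|$ rectangles proves~(2).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:sunflower}, the minimal model contains a sunflower of size $\ell=\Omega(k^{1/r})$, and all its facts are critical. Take $I$ and $M^*$ from Proposition~\ref{prop:key}. A DNNF computing $\prov^Q_I$ is sound and always accepts $M^*$, so its size is at least $2^{\gamma\ell}/3$.
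\end{proof}

\paragraph*{Optimality.}
The dependence on the arity is unavoidable.

\begin{prop}\label{prop:optimal}
For every $r\geq2$, there is an unbounded homomorphism-closed query $Q$ over a signature of arity $r$ such that $\dnnf_Q(n)\leq2^{O(n^{1/r})}$.
\end{prop}

\begin{proof}
We use an $r$-ary relation $E$ and a binary relation $S$. A \emph{clique} is a set $K$ of at least $r$ elements such that every $r$-tuple of distinct elements of $K$ is in $E$. The query holds if some $E$-fact repeats an element, or if some clique contains a directed $S$-cycle, possibly a loop.

A homomorphism either is injective on a given clique or produces an $E$-fact with a repeated element. Hence $Q$ is homomorphism-closed. A clique together with one Hamiltonian $S$-cycle is a minimal model, so $Q$ is unbounded.

Let $|I|\leq n$, and let $x=O(n^{1/r})$ be the least integer $x\geq r$ with $\binom xr\geq n$. By the Kruskal--Katona theorem~\cite[Problem~13.31]{L79}, for $j\geq r$, any family of more than $\binom xj$ sets of size $j$ has in total more than $\binom xr$ subsets of size $r$. As $I$ has at most $n$ cliques of size $r$, it has at most $2^x$ cliques, each of size at most $x$.

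For each clique $K$ we test for an $S$-cycle by the usual dynamic program over subsets. For $a,b\in U\subseteq K$, the gate $P_{U,a,b}$ says that some simple $S$-path from $a$ to $b$ has vertex set $U$. The gate $P_{U,a,a}$ is $1$ if $U=\{a\}$ and $0$ otherwise. For $b\neq a$, put
\[
P_{U,a,b}=\bigvee_{c\in U\setminus\{b\}}\bigl(P_{U\setminus\{b\},a,c}\land S(c,b)\bigr),
\]
reading facts absent from $I$ as $0$. The cycle test is the disjunction of all $P_{U,a,b}\land S(b,a)$. It is a DNNF of size $2^{O(x)}$, because $P_{U,a,b}$ only mentions facts whose target lies in $U\setminus\{a\}$.

Conjoin this test with the $E$-facts that make $K$ a clique. The provenance is the disjunction of these circuits over all $K$, and of the $E$-facts that repeat an element.
\end{proof}

We also cannot weaken closure under homomorphisms to monotonicity.

\begin{exa}
Consider the query asking, for some $j\geq2$, for a simple directed $S$-cycle of length $j$ and at least $2^j$ facts of a unary relation $T$. It is monotone and has arbitrarily large minimal models, yet it has DNNFs of polynomial size.

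Indeed, on $n$ facts only $j\leq\log_2n$ matters. The threshold on $T$ has an OBDD of size $O(n^2)$. For the cycle, take $2^{O(j)}\log n$ colourings of the elements with $j$ colours, such that each set of $j$ elements is coloured injectively by one of them~\cite{AYZ95}. For each colouring, run the recurrence above with $U$ ranging over sets of colours, and close the cycle once all colours are used.
\end{exa}

\section{Results in Arity Two}\label{sec:binary}

The query of Proposition~\ref{prop:optimal} has dense minimal models. We now show that, in arity two, minimal models of bounded treewidth give strongly exponential bounds. The counting of neighbourhoods in the next proof is a standard argument from kernelization~\cite{G17}.

\begin{prop}\label{prop:sparse}
Fix a signature of arity at most two and an integer $w$. If a homomorphism-closed query $Q$ has a minimal model $M$ with $k$ facts and treewidth at most $w$, for $k$ large enough, then $\dnnf(Q,I)\geq2^{\Omega(k)}$ for some instance $I$ with at most $9k$ facts.
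\end{prop}

\begin{proof}
Take a maximal family of facts of $M$ that pairwise share no element, and let $\ell$ be its size. It suffices to show that $\ell=\Omega(k)$. We can then keep $\Omega(k)$ of these facts that contain no constant and have the same symbol and equality pattern. They form a sunflower with empty kernel, and Proposition~\ref{prop:key} applies as before.

Let $A$ consist of the elements of the $\ell$ facts and of the constants occurring in $M$, so that $|A|=O(\ell)$. Every fact meets $A$. Hence each $u\in\dom(M)\setminus A$ occurs only in binary facts, and its neighbourhood $N(u)$ in the Gaifman graph is a non-empty subset of $A$.

Build a graph $F$ on $A$, starting with no edges and processing the elements $u\notin A$ in turn. If $N(u)$ contains two vertices not yet adjacent in $F$, join one such pair. The graph $F$ is a minor of the Gaifman graph, so its treewidth is at most $w$. It is thus $w$-degenerate, with at most $w|A|$ edges and at most $2^w|A|$ non-empty cliques, each of size at most $w+1$.

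At most $w|A|$ elements added an edge. For every other $u\notin A$, the set $N(u)$ is a clique of $F$. Given this clique, there are $O(1)$ possibilities for the set of facts containing $u$, up to renaming $u$. No two elements realize the same possibility, since mapping one to the other would send $M$ to a proper subinstance, against minimality.

It follows that $|\dom(M)|=O(\ell)$. As the Gaifman graph has at most $w|\dom(M)|$ edges, we get $k=O(\ell)$.
\end{proof}

\paragraph*{Datalog.}
In the next statement, only the input relations are restricted in arity.

\begin{thm}\label{thm:datalog}
For every unbounded Datalog query $Q$ over a signature of arity at most two, there is $c>0$ such that $\dnnf_Q(n)\geq2^{cn}$ for infinitely many $n$.
\end{thm}

\begin{proof}
A Datalog query is the disjunction of the CQs obtained by unfolding its rules, and these have treewidth at most some $w$ depending only on the program (see, e.g.,~\cite{ADK06}).

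Let $M$ be a minimal model, and let $h$ be a homomorphism from an unfolding $T$ to $M$. Choose a minimal model $T'\subseteq T$. Then $h(T')$ is a model contained in $M$, so it equals $M$, and $|T'|\geq|M|$. Thus $Q$ has arbitrarily large minimal models of treewidth at most $w$, and we apply Proposition~\ref{prop:sparse}.
\end{proof}

\paragraph*{Regular Path Queries.}
In~\cite{AvBGM25}, a \emph{labelled graph} carries at most one label on each ordered pair of vertices. To obtain hard instances of this form, we use their reduction from ST-CON.

\begin{lem}[{\cite[Section~7]{AvBGM25}}]\label{lem:rpq}
Let $Q$ be an unbounded RPQ. For every ST-CON instance $H$, there is a labelled graph $H'$ with $O(|H|+1)$ edges such that $\prov^Q_{H'}$ becomes the provenance of ST-CON on $H$ when some variables are set to $1$ and the others are renamed.
\end{lem}

For reference, their construction takes the language of $Q$ to be infix-free, and pumps it to get non-empty words $x,y,z$ such that every $xy^iz$ is in the language. It attaches an $x$-path entering $s$ and a $z$-path leaving $t$, and replaces each edge by a $y$-path, whose first edge stands for the original variable.

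\begin{cor}\label{cor:rpq}
Let $Q$ be ST-CON or an unbounded RPQ. For all large $n$, some labelled graph $H$ with at most $n$ edges satisfies $\dnnf(Q,H)\geq2^{\Omega(n)}$.
\end{cor}

\begin{proof}
Simple $st$-paths of every length are minimal models of ST-CON. Apply Proposition~\ref{prop:sparse} to them, and then Lemma~\ref{lem:rpq}.
\end{proof}

\section{Lower Bounds for Approximate Compilation}\label{sec:lossy}

Proposition~\ref{prop:key} bounds the probability of a sound circuit, but under a distribution that is not tuple-independent. On a TID, a circuit might ignore all long paths and lose almost no probability. We prevent this with random graphs just below their critical density, where long paths carry a constant share of the probability.

\begin{thm}\label{thm:lossy}
Let $Q$ be ST-CON or an unbounded RPQ. There is $c>0$ such that, for infinitely many $n$, some probabilistic labelled graph $H$ with $n$ edges has $\Pr[Q]>0$ and satisfies
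\[
\Pr[C]\;\leq\;|C|\cdot2^{-cn^{1/9}}\cdot\Pr[Q]
\]
for every DNNF $C$ that is sound for $Q$ on $H$.
\end{thm}

\begin{proof}
It suffices to treat ST-CON: for an RPQ, we then apply Lemma~\ref{lem:rpq} and give probability $1$ to the fixed edges.

Let $L$ be a large integer, and put $m=L^4$, $\lambda=1-1/L$ and $p=\lambda/m$. A \emph{block} has terminals $s,t$ and $m$ \emph{inner} vertices. Its edges are $s\to v$, $v\to t$ and $u\to v$, for all inner vertices $u\neq v$, each with probability $p$.

Call a subgraph of the block \emph{connected} if it has an $st$-path. Call it \emph{good} if it has exactly one simple $st$-path, this path has between $L$ and $2L$ inner vertices, and at least $L$ inner vertices are isolated.

\begin{clm}\label{clm:good}
For large $L$, we have $\Pr[\text{good}\mid\text{connected}]\geq2^{-11}$.
\end{clm}

\begin{proof}
A union bound over paths gives $\Pr[\text{connected}]\leq\sum_{j\geq1}m^jp^{j+1}\leq pL$.

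Fix a simple $st$-path $P$ with $j$ inner vertices, where $L\leq j\leq2L$, and condition on its presence. A second simple $st$-path would contain a path that has both ends on $P$, has all its other vertices outside $P$, and uses no edge of $P$. The expected number of these is at most
\[
(2L+2)^2\sum_{i\geq0}m^ip^{i+1}=(2L+2)^2\,pL=O(1/L).
\]
An inner vertex outside $P$ is isolated with probability $(1-p)^{2m}\geq1/16$. Hence, with probability at least $1/32$, a fraction at least $1/32$ of these vertices are isolated. For large $L$, this is at least $L$ vertices. So, given $P$, the subgraph is good with probability at least $1/32-O(1/L)\geq1/64$.

For large $L$ there are at least $m^j/2$ choices of $P$ for each $j$, and $\lambda^j\geq1/16$. A good subgraph contains only one such path, so
\[
\Pr[\text{good}]\;\geq\;\sum_{j=L}^{2L}\frac{m^j}{2}\cdot p^{j+1}\cdot\frac1{64}\;\geq\;2^{-11}pL.\qedhere
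\]
\end{proof}

\begin{clm}\label{clm:block}
If a DNNF $C$ is sound for ST-CON on a block, then $\Pr[C\mid\text{good}]\leq3|C|\cdot2^{-\gamma\lfloor L/2\rfloor}$.
\end{clm}

\begin{proof}
Both the distribution and goodness are invariant under permutations of the inner vertices. It therefore suffices to fix a good subgraph $M$ and to bound the probability that $C$ accepts $\rho(M)$, for a uniformly random such permutation $\rho$.

All edges on the unique simple $st$-path of $M$ are critical. Among them are $\lfloor L/2\rfloor$ disjoint edges between inner vertices, which form a sunflower of rank $2$. Apply Proposition~\ref{prop:key}, choosing its at most $L$ fresh elements among the isolated inner vertices. Each value of $M^*$ is then the image of $M$ under a permutation of the inner vertices. In particular, $I$ is a subgraph of the block, and $\rho(M^*)$ is distributed like $\rho(M)$ when $\rho$ is independent of $M^*$.

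For each fixed $\rho$, set the variables of $C$ outside $\rho(I)$ to $0$, and rename the others by $\rho^{-1}$. The resulting DNNF is sound on $I$, and it accepts $M^*$ iff $C$ accepts $\rho(M^*)$. We conclude by Proposition~\ref{prop:key}, averaging over $\rho$.
\end{proof}

Now let $H$ consist of $L$ blocks in series, the target of each being the source of the next. It has $n=L(m^2+m)=\Theta(L^9)$ edges. The query holds iff all blocks are connected, and the blocks remain independent when we condition on this event. By Claim~\ref{clm:good}, the conditional probability that no block is good is at most $(1-2^{-11})^L$.

Let $C$ be sound on $H$. If we fix all blocks but one to connected subgraphs, then $C$ becomes a sound DNNF on the remaining block, and Claim~\ref{clm:block} applies to it. A union bound over the choice of a good block gives
\[
\frac{\Pr[C]}{\Pr[Q]}\;=\;\Pr[C\mid Q]\;\leq\;(1-2^{-11})^L+3L\,|C|\cdot2^{-\gamma\lfloor L/2\rfloor}\;\leq\;|C|\cdot2^{-\Omega(L)}.\qedhere
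\]
\end{proof}

\section{Results in Combined Complexity}\label{sec:combined}

We now let the query $G$ range over a class of CQs, and measure circuit size in terms of $|G|+|I|$.

\paragraph*{Fixed Signatures.}
A core is a minimal model of itself, and the constants in Theorem~\ref{thm:main} and Proposition~\ref{prop:sparse} do not depend on the query. This gives:

\begin{cor}\label{cor:fixed}
Fix a signature of arity $r$. Every sufficiently large core CQ $G$ has an instance $I$ of size $O(|G|)$ with $\dnnf(G,I)\geq2^{\Omega(|G|^{1/r})}$. If $r\leq2$ and $G$ has bounded treewidth, the bound is $2^{\Omega(|G|)}$. In particular, a class of cores over this signature has DNNFs of polynomial combined size iff it is finite up to isomorphism.
\end{cor}

In~\cite[Section~5]{AvBGM25}, a strongly exponential bound is shown for one family of labelled one-way paths. Every one-way path is a core, so on arity-two instances such a bound holds for all of them, even the unlabelled ones.

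\paragraph*{Arbitrary Signatures.}
When the signature may grow with the query, what matters is how the repeated symbols are arranged. The \emph{overlap graph} of a CQ has the atoms as vertices, two atoms being adjacent if they share a variable or a relation symbol. The \emph{overlap width} is its treewidth. The \emph{degree} of a CQ is the largest number of atoms containing one variable.

\begin{thm}\label{thm:width}
Let $G$ be a CQ without constants, of overlap width $w$.
\begin{enumerate}
\item For every instance $I$, we have $\dnnf(G,I)\leq|G|\cdot(|I|+2)^{O(w+1)}$. For fixed $w$, the circuit can be built in time polynomial in the input.
\item Suppose that $G$ is a core of arity at most $r$ and degree at most $\Delta$, and that no atom repeats a variable. If $w$ is large enough in terms of $r$ and $\Delta$, then some instance $I$ of size $|G|^{O(1)}$ satisfies $\dnnf(G,I)\geq2^{\Omega(w)}$. The implied constants depend only on $r$ and $\Delta$.
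\end{enumerate}
Hence a class of queries as in \textup{(2)}, with $r$ and $\Delta$ fixed, has DNNFs of quasi-polynomial combined size iff its overlap width is polylogarithmic in the query size.
\end{thm}

\begin{proof}[Proof of \textup{(1)}]
We adapt the usual dynamic program for self-join-free queries (see~\cite{AC24}). Take a binary tree decomposition of the overlap graph, of width $w$ and with $O(|G|)$ nodes. The atoms with a given symbol form a clique, so they lie in a common bag. Assign the symbol to one node with such a bag.

Call a map from a set of atoms to $I$ \emph{consistent} if it is induced by a map on their variables. For each node $b$ and each consistent map $\alpha$ on its bag, create a gate $g_{b,\alpha}$ for the conjunction of:
\begin{itemize}
\item the distinct facts $\alpha(A)$, where $A$ ranges over the atoms whose symbol is assigned to $b$;
\item for each child $b'$, the disjunction of the gates $g_{b',\alpha'}$ such that $\alpha'$ agrees with $\alpha$ on their common atoms.
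\end{itemize}
The output is the disjunction of the gates of the root.

Any two atoms sharing a variable lie in a common bag, so the agreeing families of consistent maps are exactly the homomorphisms from $G$ to $I$. The circuit thus computes the provenance. It is a DNNF because the facts of each relation are read at a single node. The bounds on size and time are immediate.
\end{proof}

\begin{proof}[Proof of \textup{(2)}]
Let $G$ have $v$ variables. Let $I$ contain all facts over the symbols of $G$ on a domain $D$ of size $4v^2$.

Say that a set $S$ of vertices of a graph \emph{separates} a set $Z$ if, once $S$ is deleted, no component contains more than $3|Z|/4$ vertices of $Z$. A graph in which every $Z$ is separated by at most $d$ vertices has treewidth $O(d)$ (see~\cite{HW17}). So there is a non-empty set $Z$ of atoms such that every set separating it in the overlap graph has size $\Omega(w)$.

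Let $\omega$ be the distribution on $I$ that picks a uniform atom of $Z$ and then a uniform fact with the same symbol. Each fact has weight at most $1/|D|\leq1/3$. Apply Lemma~\ref{lem:cover} to a DNNF for $\prov^G_I$, and fix an $X$-rectangle $\Rc$ of the cover. We show that
\[
\Pr[h(G)\in\Rc]\leq2\cdot2^{-\Omega(w)}
\]
for a uniformly random injection $h$ from the variables to $D$. This suffices, since $h(G)$ is always accepted.

For an atom $A$, let $\delta(A)$ be the fraction of the facts with its symbol that lie in $X$. Call $A$ \emph{heavy} if $\delta(A)>8/9$, \emph{light} if $\delta(A)<1/9$, and \emph{mixed} otherwise. The mean of $\delta$ on $Z$ is $\omega(X)\in[1/3,2/3]$. So at most $3|Z|/4$ atoms of $Z$ are heavy, and at most $3|Z|/4$ are light.

Let $S$ consist of the mixed atoms, and of the heavy atoms that share a variable with a light atom. Atoms with the same symbol have the same value of $\delta$. Hence each component left after deleting $S$ is entirely heavy or entirely light. Thus $S$ separates $Z$, and $|S|=\Omega(w)$.

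A \emph{site} is either a mixed atom $A$, or a pair $(A,B)$ of a heavy and a light atom that share a variable. There are at least $|S|$ sites, and each shares a variable with $O(r^2\Delta^2)$ others. Choose $\ell=\Omega(w)$ sites with pairwise disjoint sets of variables.

Let $h_0,h_1$ be independent uniform maps from the variables to $D$. As no atom repeats a variable, $h_0(A)$ and $h_1(A)$ are independent uniform facts with the symbol of $A$. Call a chosen site \emph{decisive} in the following cases:
\begin{itemize}
\item it is a mixed atom $A$, with $h_0(A)\notin X$ and $h_1(A)\in X$;
\item it is a pair $(A,B)$, with $h_0(A),h_1(A)\in X$ and $h_0(B),h_1(B)\notin X$.
\end{itemize}
The chosen sites are decisive independently, with probability at least $8/81$ in the first case and $5/9$ in the second. Let $Y$ be the number of decisive sites.

Let $\mathcal E$ be the event that the $2v$ values of $h_0$ and $h_1$ are all distinct. It has probability at least $1/2$. For $z\in\{0,1\}^\ell$, let $h^z$ agree with $h_{z_i}$ on the variables of the $i$-th site, and with $h_0$ elsewhere. Conditioned on $\mathcal E$, each $h^z$ is a uniformly random injection.

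\begin{clm}
Assume $\mathcal E$. If $h^z(G)$ and $h^{z'}(G)$ belong to $\Rc$, then $z$ and $z'$ agree on all decisive sites.
\end{clm}

\begin{proof}
Suppose that $z_i=0$ and $z'_i=1$ for a decisive site $i$. The instance
\[
J=(h^z(G)\cap X)\cup(h^{z'}(G)\setminus X)
\]
belongs to $\Rc$, so there is a homomorphism $\varphi$ from $G$ to $J$. Sending $h_0(x)$ and $h_1(x)$ to $x$ defines a homomorphism $g$ from $J$ to $G$. As $G$ is a core, $g\circ\varphi$ is an automorphism. After composing $\varphi$ with its inverse, we may assume that $g\circ\varphi$ is the identity.

For every atom $A$, it follows that either $\varphi(A)=h^z(A)\in X$ or $\varphi(A)=h^{z'}(A)\notin X$. If site $i$ is a mixed atom, both options fail. If it is a pair $(A,B)$, we get $\varphi(A)=h_0(A)$ and $\varphi(B)=h_1(B)$. A shared variable $x$ then satisfies $h_0(x)=h_1(x)$, contradicting $\mathcal E$.
\end{proof}

Averaging over a uniform $z$, we obtain
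\[
\Pr[h(G)\in\Rc]\;\leq\;\Ex[2^{-Y}\mid\mathcal E]\;\leq\;2\,\Ex[2^{-Y}]\;\leq\;2\,(77/81)^{\ell}.\qedhere
\]
\end{proof}

Together with~\cite{MdC26}, part~(1) gives a combined FPRAS for PQE on every class of constant-free CQs of bounded overlap width. This covers queries with unboundedly many self-joins. For example, the path labelled $a_1\cdots a_ka_1\cdots a_k$, with distinct letters $a_i$, has overlap width at most $3$, since its overlap graph is a ladder with one extra edge.

\paragraph*{Polytree Instances.}
A \emph{two-way path} is a labelled path with arbitrary edge directions, and a \emph{polytree} is a labelled tree with arbitrary edge directions. A \emph{downward tree} has all its edges directed away from a root. Over a fixed signature, \cite[Section~5]{AvBGM25} proves lower bounds of $2^{\Omega((|G|+|H|)^{1-\epsilon})}$ in three cases: downward trees on downward trees, two-way paths on downward trees, and unlabelled two-way paths on polytrees. It asks for strongly exponential bounds in these cases. None exists, as we prove in Appendix~\ref{apx:trees}.

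\begin{prop}\label{prop:trees}
Fix a signature of binary relations. Let $G$ be a two-way path and $H$ a polytree, or let both be downward trees. If $G$ has $k\geq3$ edges, then
\[
\dnnf(G,H)\leq2^{O(k\log\log k/\log k)}\cdot(|H|+1)^2 .
\]
\end{prop}

\section{Conclusions and Future Work}\label{sec:conclusions}

We have shown that a homomorphism-closed query has polynomial-size DNNF provenance exactly when it is a UCQ, and we have found the optimal exponent of the gap in each arity. These are bounds on representations. They do not imply that the queries are hard to approximate, as ST-CON shows.

Several questions remain. Theorem~\ref{thm:lossy} only covers sound circuits, and only ST-CON and RPQs. We do not know whether it extends to circuits that err in both directions, or to all unbounded Datalog queries. We also do not know the right exponent for Datalog in arity three and above. Finally, the bounds of Theorem~\ref{thm:width} differ by a logarithmic factor in the exponent, and the lower bound assumes bounded degree. Closing this gap and removing this assumption would be steps towards describing all classes of CQs that have DNNFs of polynomial combined size.

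\appendix

\section{Proof of Lemma~\ref{lem:cover}}\label{apx:cover}

\begin{proof}
Call a set of variables \emph{balanced} if its weight lies in $[1/3,2/3]$. No variable weighs more than $1/3$. So whenever $A\subseteq B$ and $\omega(A)\leq2/3<\omega(B)$, we can find a balanced set between $A$ and $B$ by adding variables one at a time.

If the variables occurring in $C$ weigh at most $2/3$, take a balanced $X$ containing them. The accepted family is then itself an $X$-rectangle. Assume now that they weigh more.

A \emph{certificate} is a tree obtained by unfolding $C$ from its output, keeping both inputs of each $\land$-gate and one input of each $\lor$-gate. A valuation is accepted iff it makes all leaves of some certificate true.

Descend in a certificate, choosing at each $\land$-gate an input whose set of variables in $C$ has the larger weight. At some point we pass from a gate $g$ to an input $g'$ with $\omega(\var(g))>2/3\geq\omega(\var(g'))$. If $g$ is an $\land$-gate, then $\var(g')$ is balanced, and we let $X=\var(g')$. If $g$ is an $\lor$-gate, we fix a balanced $X$ with $\var(g')\subseteq X\subseteq\var(g)$. In both cases $X$ depends only on the wire between $g'$ and $g$.

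For each wire arising in this way, let $\Rc$ be the family of valuations that satisfy a certificate using it. These at most $2|C|$ families have as their union the accepted family.

In a certificate using the wire, the subtree at $g'$ mentions only variables of $X$. Every other leaf lies below the other input of some $\land$-gate on the path from the output to $g'$, so by decomposability it mentions no variable of $X$. Given $J,J'\in\Rc$, take the subtree at $g'$ from a certificate for $J$, and the rest from a certificate for $J'$. The result is a certificate that uses the wire and is satisfied by $(J\cap X)\cup(J'\setminus X)$. Thus $\Rc$ is an $X$-rectangle.
\end{proof}

\section{Proof of Proposition~\ref{prop:trees}}\label{apx:trees}

\begin{proof}
On downward trees, a downward tree query with $k$ edges is equivalent to a two-way path with $2k$ edges~\cite[Section~3]{AvBGM25}. Both queries are connected, so the equivalence extends to all subgraphs of a downward tree. We may thus assume that $G$ is a two-way path, and also that $k$ is large.

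Read $G$ as a word whose letters give a label and a direction. Append the word describing the reverse traversal, and call the result $u=u_1\cdots u_K$, where $K=2k$. A subgraph of $H$ satisfies $G$ iff it has a closed walk spelling $u$, where edges may be crossed in either direction. We take a disjunction over the starting vertex, and root $H$ at that vertex.

A \emph{part} consists of a vertex $v$, called its root, some edges from $v$ to children, and the entire subtrees of these children. We can assemble $H$ from $O(|H|+1)$ parts, each of one of three kinds:
\begin{enumerate}
\item[(a)] a single vertex;
\item[(b)] the union of two parts $T_1,T_2$ that share only their common root;
\item[(c)] an edge $e$ from $v$ to a child, together with the entire subtree $T'$ of that child.
\end{enumerate}

Choose $d=\Theta(\log K)$ so that there are at most $\sqrt K$ words of length at most $d$. A non-empty interval of $\{1,\dots,K\}$ is \emph{short} if it has at most $d$ positions, and \emph{long} otherwise. A \emph{state} is a set of intervals consisting of all short intervals whose factor of $u$ lies in some set $W$ of words, together with a family of pairwise disjoint long intervals. Such a family is determined by its at most $2K/d$ endpoints. The number of states is therefore at most
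\[
2^{\sqrt K}\sum_{j\leq2K/d}\binom Kj\;=\;2^{O(K\log\log K/\log K)} .
\]

For each part $T$ and state $S$, we create a gate $g_{T,S}$. It is $1$ if $S=\emptyset$. Otherwise it depends on the kind of $T$:
\begin{enumerate}
\item[(a)] It is $0$.
\item[(b)] It is the disjunction of $g_{T_1,S_1}\land g_{T_2,S_2}$ over all states $S_1,S_2$ such that each interval of $S$ is a concatenation of intervals of $S_1\cup S_2$.
\item[(c)] It is $e\land\bigvee_{S'}g_{T',S'}$, where $S'$ ranges over the states with the following property. Each interval of $S$ is a concatenation of intervals $[i,j]$, with $i<j$, such that $u_i$ describes going down $e$, $u_j$ describes going up $e$, and $[i+1,j-1]$ is empty or in $S'$.
\end{enumerate}
The output is the disjunction of the gates $g_{H,S}$ with $[1,K]\in S$. Since $g_{T,S}$ only mentions edges of $T$, this is a DNNF. Its size is $O(|H|+1)$ times the cube of the number of states, which gives the claimed bound after summing over the starting vertices.

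By induction, if $g_{T,S}$ is true, then every interval of $S$ is spelled by a closed walk at the root of $T$ that uses only present edges of $T$. So the circuit is sound.

Conversely, fix a valuation and a closed walk at the root of $H$ that spells $u$ on present edges. For each part $T$, define a state $S_T$ as follows. Let $W$ contain all words of length at most $d$ spelled by closed walks at the root of $T$ on present edges of $T$. As long intervals, take the long ones among the maximal intervals during which the fixed walk uses edges of $T$. A part meets the rest of $H$ only at its root, so each of these maximal intervals is a closed walk at that root. Hence all of them, short or long, belong to $S_T$.

In case~(a), the state $S_T$ is empty. In cases~(b) and~(c), the states $S_T$ meet the conditions above. Indeed, for a long interval we split the fixed walk into its maximal intervals in the subparts, together with the crossings of $e$ in case~(c). For a short interval we split in the same way the closed walk that put its factor in $W$, and all the pieces are again short. In case~(c), the edge $e$ is present whenever $S_T\neq\emptyset$. By induction, every gate $g_{T,S_T}$ is true. Since $[1,K]\in S_H$, the circuit accepts.
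\end{proof}

\end{document}
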